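\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{mathrsfs,amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{assA}{Assumption A}
\newtheorem*{assB}{Assumption B}
\newtheorem*{assD}{Assumption D}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem*{example*}{Example}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}

\newcommand{\HH}{\mathscr{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Local Asymptotic Normality\\ for Convex M-Estimation in Hilbert Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Takanashi's theorem that a convex, possibly non-differentiable, empirical objective function on a separable Hilbert space is locally asymptotically normal in the Mosco sense. The proof bounds the distance between the empirical and population resolvents by replacing one observation. It needs no measurable selections, subdifferential calculus, graph convergence or almost sure representations. The original statement omits a domination hypothesis on which its proof relies, and the existence of its Hessian has to be assumed. We make both points explicit and show by examples that neither can be dropped.
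\end{abstract}

\section{Introduction}

We reprove the local asymptotic normality (LAN) theorem of \citet[Proposition 9]{T17} for convex M-estimation in infinite dimensions. Convergence in that theorem is measured by a distance between resolvents. We estimate this distance directly, by asking how far a minimizer moves when one observation is replaced.

Let $\HH$ be a real separable Hilbert space, and let $Z,Z_1,Z_2,\dots$ be i.i.d.\ elements of a measurable space $E$. A criterion function $\rho:\HH\times E\to(-\infty,\infty]$, infinite outside the parameter set $\Theta$, defines the objective functions
\[
F_n(\theta)=\frac1n\sum_{i=1}^n\rho(\theta,Z_i),\qquad F_0(\theta)=\E\rho(\theta,Z).
\]
We suppose throughout that
\begin{enumerate}
\item $\rho$ is lower semi-continuous (l.s.c.) and convex in $\theta$, and measurable in $z$;
\item $F_0$ is minimized at $\theta_0$, and $F_0$ and the functions $\rho(\cdot,z)$ are finite on an open ball $U$ centered at $\theta_0$.
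\end{enumerate}
Finiteness near $\theta_0$ is implicit in \citet{T17}, whose assumptions involve subgradients all around $\theta_0$. That paper also takes $F_0$ to be strictly convex, which we do not need.

\begin{example*}[$L_1$ regression]
Let $Z=(Y,X)$ with $Y=\ip{X}{\theta_0}+e$, where $X\in\HH$ and $e$ are independent, $\E\|X\|^2<\infty$ and $\E|e|<\infty$. Suppose the distribution function $P_e$ of $e$ satisfies $P_e(0)=\frac12$ and $P_e'(0)=p>0$. The criterion $\rho(\theta,Z)=|Y-\ip{X}{\theta}|$ is convex but not differentiable.
\end{example*}

In finite dimensions one splits the localized objective function into a linear term and a nonnegative convex remainder. The remainder converges pointwise, and convexity makes the convergence locally uniform; see \citet{H89}, \citet{P91}, \citet{N92} and, with constraints, \citet{B25}. In infinite dimensions convexity no longer gives uniformity on balls. \citet{T17} therefore uses Mosco convergence, in the spirit of \citet{G94}, and states that
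\[
n\big[F_n(\theta_0+t/\sqrt n)-F_n(\theta_0)\big]\rightsquigarrow\ip{t}{W}+\tfrac12\ip{Vt}{t},
\]
where $W$ is Gaussian and $V$ is the generalized Hessian of $F_0$. The argument there rests on measurable selections of subdifferentials, the interchange of subdifferentiation with sums and integrals, Attouch's equivalence between Mosco and graph convergence, and the almost sure representation theorem.

We use none of these. Our proof consists of one estimate (Lemma \ref{lem:key}), followed by Baire's theorem and Slutsky's lemma. The device behind the estimate is replace-one stability, due to \citet{BE02} and \citet{SSSS09,SSSS10}. The closest form is that of \citet{LT24}, who use it in $\mathbb R^d$ with moment bounds in place of a uniform Lipschitz bound. \citet{M21} has related estimates for differentiable criteria on Hilbert spaces. Here the device is applied to the convex remainder, on an arbitrarily small ball.

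Proposition 9 of \citet{T17} is false exactly as printed. Its proof uses two facts that do not follow from its Assumptions A and B, and we take both as hypotheses.
\begin{enumerate}
\item The generalized Hessian $V$, which appears in the conclusion, exists.
\item For each fixed $t$, the squared increments of the subgradient from $\theta_0$ to $\theta_0+t/\sqrt n$ are dominated, so that Lebesgue's theorem applies to them. We require only uniform integrability (Assumption D). This is automatic for regression criteria and in finite dimensions.
\end{enumerate}
With these corrections we prove both assertions of the proposition in full. The later results of that paper on estimators and tests are not treated here.

Section 2 recalls Mosco convergence and proves the resolvent estimate. Section 3 proves LAN. The Appendix contains a note on measurability and the two examples that force the corrections.

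\subsection*{Notations}

We write $\rightsquigarrow$ and $\xrightarrow{P}$ for convergence in distribution and in probability. Where measurability is not asserted, expectations and probabilities are outer ones. We use three standard facts about random elements of metric spaces \citep[Theorems 18.10 and 18.11]{V98}. Continuous maps preserve $\rightsquigarrow$. For a constant limit, $\rightsquigarrow$ and $\xrightarrow{P}$ agree. If $R_n\xrightarrow{P}q$ with $q$ constant and $W_n\rightsquigarrow W$ in $\HH$, then $(R_n,W_n)\rightsquigarrow(q,W)$ (Slutsky's lemma). The set of proper l.s.c.\ convex functions on $\HH$ is denoted by $\Gamma$. Such a function is continuous and has subgradients on any open set where it is finite.

\section{Mosco Convergence}

\begin{defn}[Mosco convergence]
For $f_n,f\in\Gamma$, we write $f_n\xrightarrow{M}f$ if, for every $t\in\HH$,

(M1) $\limsup f_n(t_n)\le f(t)$ for some sequence $t_n\to t$ in norm;

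(M2) $\liminf f_n(t_n)\ge f(t)$ for every sequence $t_n\to t$ weakly.
\end{defn}

Uniform convergence on bounded sets implies Mosco convergence, since weakly convergent sequences are bounded and $f$ is weakly l.s.c.

We recall the elementary properties of resolvents \citep{M65}. For $f\in\Gamma$, $x\in\HH$ and $\lambda>0$, the function $\Phi=f+\|\cdot-x\|^2/(2\lambda)$ has a unique minimizer $u$, and
\begin{equation}\label{eq:strong}
\Phi(t)-\Phi(u)\ge\|t-u\|^2/(2\lambda)\qquad(t\in\HH).
\end{equation}
For $\lambda=1$ this minimizer is the \emph{resolvent} $J_fx$. It is characterized by $x-J_fx\in\partial f(J_fx)$, and it satisfies
\begin{equation}\label{eq:res}
\|J_fx-J_fy\|\le\|x-y\|,\qquad J_{f+\ip{\cdot}{w}}\,x=J_f(x-w).
\end{equation}

\begin{defn}[Mosco convergence in distribution; {\citealp[Definition 6]{T17}}]
Fix a dense sequence $(x_k)$ in $\HH$, identify functions with the same resolvent, and put
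\[
d_G(f,h)=\sum_{k\ge1}2^{-k}\min\{1,\|J_fx_k-J_hx_k\|\}.
\]
Mosco convergence in distribution, or in probability, refers to the metric $d_G$.
\end{defn}

The original definition uses a fixed $\lambda_0>0$ in place of $\lambda=1$. That case reduces to ours on multiplying $\rho$ by $\lambda_0$. By \eqref{eq:res}, convergence in $d_G$ is pointwise convergence of resolvents. Moreover,
\begin{equation}\label{eq:cont}
(f,w)\mapsto f+\ip{\cdot}{w}\quad\text{is continuous from }\Gamma\times\HH\text{ to }\Gamma,
\end{equation}
because $\|J_{f_n}(x-w_n)-J_f(x-w)\|\le\|w_n-w\|+\|J_{f_n}(x-w)-J_f(x-w)\|$.

The next lemma is the easy direction of a theorem of \citet{A84}. We include its proof.

\begin{lem}\label{lem:mosco}
If $f_n\xrightarrow{M}f$ and $f_n\ge f_n(0)=0$, then $J_{f_n}x\to J_fx$ for every $x$.
\end{lem}

\begin{proof}
Put $v_n=J_{f_n}x$, $v=J_fx$ and $\pi=\frac12\|\cdot-x\|^2$. Take $t_n\to v$ as in (M1). By \eqref{eq:strong},
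\[
\tfrac12\|t_n-v_n\|^2\le(f_n+\pi)(t_n)-(f_n+\pi)(v_n).
\]
Since $J_{f_n}0=0$, we have $\|v_n\|\le\|x\|$. So every subsequence has a further one along which $v_n$ has a weak limit $\bar v$. Along it, by (M1) and (M2), the upper limit of the right side is at most $(f+\pi)(v)-(f+\pi)(\bar v)\le0$. Hence $v_n\to v$.
\end{proof}

In place of selected subgradients we use a scalar, the \emph{slope}
\[
|\partial f|(t)=\sup_{s\ne t}\frac{(f(t)-f(s))_+}{\|t-s\|}.
\]
It is at most the norm of any subgradient at $t$. On an open set where $f$ is finite, it is l.s.c.\ in $t$. This and the routine measurability needed below are checked in Appendix A.1.

\begin{lem}\label{lem:key}
Let $f(t,z)\ge0$ be l.s.c.\ and convex in $t$ and measurable in $z$. Put $f_i=f(\cdot,Z_i)$, $S=\sum_{i=1}^nf_i$ and $\bar S(t)=\E S(t)$. Let $O$ be a nonempty open set on which $\bar S$ and all $f(\cdot,z)$ are finite and $n\,\E\,|\partial f_1|(t)^2\le\varepsilon$. If $J_{\bar S}x\in O$, then
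\[
\E\|J_Sx-J_{\bar S}x\|^2\le4\varepsilon.
\]
\end{lem}

\begin{proof}
Put $v=J_{\bar S}x$, $T=S-\ip{x-v}{\cdot}$ and $\bar T=\bar S-\ip{x-v}{\cdot}$. Then $v$ minimizes $\bar T$. Let $B\subset O$ be a closed ball centered at $v$. The function $\bar S$ is bounded on $B$, since there $\bar S(t)\le\bar S(v)+\sqrt{n\varepsilon}\,\|t-v\|$.

For $0<\lambda\le1$, let $u$ minimize $T+\|\cdot-v\|^2/(2\lambda)$ over $B$. Let $u'$ be the same minimizer after $Z_1$ is replaced by an independent copy $Z_0$. Adding \eqref{eq:strong} for the two problems gives
\[
\|u-u'\|^2/\lambda\le\delta:=[f_1(u')-f_1(u)]+[f_0(u)-f_0(u')]\le L\,\|u-u'\|,
\]
where $L=|\partial f_1|(u')+|\partial f_0|(u)$. Thus $0\le\delta\le\lambda L^2$. Since $u'$ is independent of $Z_1$ and $u$ is independent of $Z_0$, we have $\E L^2\le4\varepsilon/n$. By independence and symmetry,
\[
\E f_1(u')=\E f_0(u)=\tfrac1n\E\bar S(u),\qquad \E f_0(u')=\E f_1(u)=\tfrac1n\E S(u).
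\]
These are finite because $\bar S$ is bounded on $B$ and $\delta\ge0$. As $\E T(v)=\bar T(v)\le\bar T(u)$, we obtain
\begin{equation}\label{eq:gap}
\E[T(v)-T(u)]\le\E[\bar S(u)-S(u)]=\tfrac n2\,\E\delta\le2\lambda\varepsilon.
\end{equation}

Now let $w=J_Sx$. The inclusion $x-w\in\partial S(w)$ gives $T(w)\le T(v)-\|w-v\|^2$. For each sample, $v+\lambda(w-v)$ lies in $B$ once $\lambda$ is small. Then minimality of $u$ and convexity of $T$ give
\[
T(u)\le T\big(v+\lambda(w-v)\big)+\tfrac\lambda2\|w-v\|^2\le T(v)-\tfrac\lambda2\|w-v\|^2.
\]
So $\|w-v\|^2\le\liminf(2/\lambda)[T(v)-T(u)]$ along $\lambda=1/k\to0$. Since $T(v)-T(u)\ge0$ always, Fatou's lemma and \eqref{eq:gap} finish the proof.
\end{proof}

The passage to $\lambda\to0$ is modeled on the usual way of recovering a slope from Moreau envelopes \citep[Section 3.1]{AGS08}.

\section{Local Asymptotic Normality}

The localized objective function and its mean are
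\[
H_n(t)=n\big[F_n(\theta_0+t/\sqrt n)-F_n(\theta_0)\big],\qquad
q_n(t)=n\big[F_0(\theta_0+t/\sqrt n)-F_0(\theta_0)\big].
\]
Assumptions A and B below are those of \citet{T17}.

\subsection{Second Order Differentiability}

Let $q(t)=\frac12\ip{Vt}{t}$ be a continuous convex quadratic form, with $V$ symmetric. Following \citet{T17}, who builds on \citet{BN94}, we call $V$ the \emph{generalized Hessian} of $F_0$ at its minimizer $\theta_0$ if
\[
\tau^{-2}\big[F_0(\theta_0+\tau\,\cdot\,)-F_0(\theta_0)\big]\xrightarrow{M}q\qquad(\tau\downarrow0).
\]
In particular $q_n\xrightarrow{M}q$. We do not require $V$ to be invertible.

\begin{assA}
For almost every $z$, $\partial\rho(\theta_0,z)$ is a single point $g(z)$, and there is a bounded operator $K_z$ such that $(\eta_\tau-g(z))/\tau\to K_zt$ weakly as $\tau\to0$, for all $t\in\HH$ and $\eta_\tau\in\partial\rho(\theta_0+\tau t,z)$. The norms $\|K_z\|$ are essentially bounded.
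\end{assA}

We discard the exceptional null set. The bound on $\|K_z\|$ will not be used. The quotients $\tau^{-1}[\rho(\theta_0+\tau t,z)-\rho(\theta_0,z)]$ decrease to $\ip{g(z)}{t}$ as $\tau\downarrow0$, so $g$ is measurable.

\begin{example*}[$L_1$ regression, continued]
Almost surely $e\ne0$, and then $\rho(\cdot,Z)$ is affine near $\theta_0$. So Assumption A holds with $g(Z)=-\operatorname{sgn}(e)X$. Next, $F_0(\theta_0+h)-F_0(\theta_0)=\E\psi(\ip{X}{h})$ with $\psi(s)=\int_0^s(2P_e-1)$. The ratio $\psi(s)/s^2$ is bounded and tends to $p$ as $s\to0$. By dominated convergence, the second difference quotients tend to $p\,\E\ip{X}{t}^2$ uniformly on bounded sets. Hence $V=2p\,\E[X\otimes X]$.
\end{example*}

\subsection{LAN}

\begin{assB}
For each $\theta\in\Theta$, every measurable selector of $\partial\rho(\theta,\cdot)$ is square integrable. Moreover, $n^{-1/2}\sum_{i=1}^n(g(Z_i)-\E g(Z))\rightsquigarrow W$, a centered Gaussian vector in $\HH$.
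\end{assB}

By monotone convergence, $\ip{\E g(Z)}{t}$ is the derivative of $F_0$ at $\theta_0$ in the direction $t$. It is nonnegative for every $t$, so $\E g(Z)=0$. Define
\[
W_n=\frac1{\sqrt n}\sum_{i=1}^ng(Z_i),\qquad G_n'=q+\ip{\cdot}{W_n},\qquad Q_0=q+\ip{\cdot}{W},
\]
and the remainder
\[
r(\theta,z)=\rho(\theta,z)-\rho(\theta_0,z)-\ip{g(z)}{\theta-\theta_0}\ge0.
\]
Its slope in $\theta$ satisfies $|\partial r|(\theta,z)\le\|\eta-g(z)\|$ for every $\eta\in\partial\rho(\theta,z)$. The domination hypothesis is the following.

\begin{assD}
For each fixed $t\in\HH$, the variables $|\partial r|(\theta_0+t/\sqrt n,Z)^2$, for $n$ large, are uniformly integrable.
\end{assD}

\begin{rem*}
The proof in \citet{T17} invokes Lebesgue's theorem to obtain $\E\|\eta_n-g(Z)\|^2\to0$ for selectors $\eta_n\in\partial\rho(\theta_0+t/\sqrt n,Z)$. That convergence implies Assumption D, so the assumption holds whenever this step of the original proof is valid.

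For a regression criterion $\rho(\theta,Z)=\ell(\ip{X}{\theta},Y)$, with $\ell(\cdot,Y)$ finite and convex, Assumption D follows from Assumptions A and B. Indeed, the right derivative of $\ell$ gives selectors $\eta_\tau=\ell'_+(\ip{X}{\theta_0+\tau t},Y)X$ for which $\|\eta_\tau-g(Z)\|$ decreases as $\tau\downarrow0$. It also follows when $\dim\HH<\infty$. Then $|\partial r|$ is bounded near $\theta_0$ by a constant times the largest value of $r$ at the vertices of a small cube, and these values are square integrable.
\end{rem*}

\begin{prop}[LAN]\label{prop:LAN}
Let $F_0$ have generalized Hessian $V$ at $\theta_0$, and let Assumptions A, B and D hold. Then
\begin{enumerate}
\item $d_G(H_n,G_n')\xrightarrow{P}0$;
\item $G_n'$ and $H_n$ both Mosco-converge in distribution to $Q_0$.
\end{enumerate}
\end{prop}

\begin{proof}
Put $R_n(t)=\sum_{i=1}^nr(\theta_0+t/\sqrt n,Z_i)$. Then $H_n=R_n+\ip{\cdot}{W_n}$ and $\E R_n(t)=q_n(t)$. We first show that $d_G(R_n,q)\xrightarrow{P}0$.

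Fix $t$ and $z$, and take any $\eta_n\in\partial\rho(\theta_0+t/\sqrt n,z)$. By Assumption A, $\sqrt n(\eta_n-g(z))$ converges weakly and is therefore bounded. So $|\partial r|(\theta_0+t/\sqrt n,z)\to0$, and Assumption D gives
\begin{equation}\label{eq:sigma}
\sigma_n(t):=\E\,|\partial r|(\theta_0+t/\sqrt n,Z)^2\to0\qquad(t\in\HH).
\end{equation}

Fix $\varepsilon>0$, and let $c>0$ be smaller than the radius of $U$. The sets
\[
C_N=\{t:\ \|t\|\le c\sqrt N,\ \ \sigma_n(t)\le\varepsilon\text{ for all }n\ge N\}
\]
cover $\HH$ by \eqref{eq:sigma}. They are closed by Fatou's lemma, since slopes are l.s.c. By Baire's theorem the union of their interiors is dense (this is Osgood's classical argument).

Let $t\in\operatorname{int}C_N$ and $x=t+Vt$. By Lemma \ref{lem:mosco}, $J_{q_n}x\to J_qx=t$. For large $n$ we may therefore apply Lemma \ref{lem:key} with $S=R_n$ and $O=\operatorname{int}C_N$, noting that $n\,\E|\partial f_1|^2=\sigma_n$. It gives
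\[
\limsup_n\big(\E\|J_{R_n}x-J_qx\|^2\big)^{1/2}\le2\sqrt\varepsilon.
\]
These points $x$ are dense, since $I+V$ is continuous and onto. The left side is $2$-Lipschitz in $x$ by \eqref{eq:res}, so the bound holds for every $x$. As $\varepsilon$ is arbitrary, $d_G(R_n,q)\xrightarrow{P}0$.

Assumption B and Slutsky's lemma now give $(R_n,W_n)\rightsquigarrow(q,W)$. By \eqref{eq:cont},
\[
(H_n,G_n')=\big(R_n+\ip{\cdot}{W_n},\ q+\ip{\cdot}{W_n}\big)\rightsquigarrow(Q_0,Q_0).
\]
This contains the second assertion. Applying the continuous map $d_G$ gives the first.
\end{proof}

\begin{rem*}
Apart from the existence of the G\^ateaux derivative $g$, Assumptions A and D enter only through \eqref{eq:sigma}. If \eqref{eq:sigma} holds uniformly on bounded sets, Lemma \ref{lem:key} applies directly to every $x$ and the sets $C_N$ are not needed. In that case $q$ may be any Mosco limit of $q_n$, such as an unbounded closed quadratic form.
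\end{rem*}

\begin{example*}[$L_1$ regression, continued]
Every subgradient has norm at most $\|X\|$. This gives Assumption D and, by the central limit theorem in $\HH$, Assumption B. Thus $H_n$ Mosco-converges in distribution to $\ip{t}{W}+p\,\E\ip{X}{t}^2$, where $W\sim N(0,\E[X\otimes X])$.
\end{example*}

\appendix
\section{Appendix}

\subsection{Measurability}

Let the functions $f(\cdot,z)\in\Gamma$ be finite on an open set $O$, and let $t\in O$. By convexity, the quotient defining $|\partial f|(t)$ does not decrease when $s$ moves along a segment toward $t$. By continuity, $s$ may then be restricted to a fixed countable dense subset of $O$. Give the quotient the value $0$ at $t=s$. The slope is then a countable supremum of functions that are l.s.c.\ in $t$ and jointly measurable in $(t,z)$, so it has both properties.

In Lemma \ref{lem:key}, fix a dense sequence in $B$. Let $u_j$ be its first term at which the function defining $u$ is within $1/j$ of its infimum. Each $u_j$ is measurable, and $u_j\to u$ by \eqref{eq:strong}. So $u$ is a measurable function of the sample. It is symmetric in the observations by uniqueness.

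\subsection{The Hessian Has to Be Assumed}

Let $\HH=\mathbb R$, let $Z$ be uniform on $(0,1)$, and let $\rho(\theta,z)=\frac12\theta^2+(\theta-z)_+$. Assumptions A, B and D hold at $\theta_0=0$, with $g=0$ and $K_z=1$. But $F_0(\theta)=\frac12\theta^2+\frac12(\theta_+)^2$ near $0$, so the limit of the second difference quotients is not quadratic. Thus the existence of $V$ does not follow from Assumption A, contrary to Theorem 8 of \citet{T17}.

\subsection{Assumption D Cannot Be Omitted}

Let $\HH=\Theta=\mathbb R\oplus\ell^2$ and write $\theta=(a,b)$. Let $Z$ be uniform on $(0,1)$. Put $k(z)=\lfloor z^{-5}\rfloor$, $\xi=b_{k(z)}/z$ and
\[
\rho(\theta,z)=\tfrac12\|\theta\|^2+\max\{0,\ 2|a|-4z,\ |a|-z+\xi\}.
\]
The substitution $y=z^{-5}$ gives
\begin{equation}\label{eq:xi}
\E[\xi^2/Z^4]=\|b\|^2/5.
\end{equation}
So $F_0$ is finite. It is strictly convex and minimized at $\theta_0=0$.

\emph{Assumptions A and B hold.} For each $z$ the maximum vanishes near $\theta=0$. So Assumption A holds with $g=0$ and $K_z=I$, and $W_n=W=0$. Every subgradient has norm at most $\|\theta\|+2+\chi/z$, where $\chi$ indicates that the third entry attains the maximum. If $\chi=1$, then $\xi\ge\max\{z-|a|,\,|a|-3z\}$. When $a=0$ or $z\le|a|/4$, this forces $\xi\ge z$, so that $\chi/z^2\le\xi^2/z^4$. Otherwise $\chi/z^2\le16/a^2$. Assumption B follows from \eqref{eq:xi}.

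\emph{The generalized Hessian exists.} For $b=0$ and $|a|\le1$ the maximum has mean $\frac23a^2$. The term $\xi$ changes the maximum by at most $|\xi|$. It does so only if $z\le|a|+|\xi|$, which implies $z^2\le2\|\theta\|$. By \eqref{eq:xi} and the Cauchy--Schwarz inequality,
\[
\E\big[|\xi|;\,Z^2\le2\|\theta\|\big]\le\|b\|\,\big(\E[Z^4;\,Z^2\le2\|\theta\|]\big)^{1/2}=O(\|\theta\|^{9/4}).
\]
Hence $F_0(\theta)=q(\theta)+o(\|\theta\|^2)$ with $q(a,b)=\frac76a^2+\frac12\|b\|^2$. So $V$ exists, and it is even boundedly invertible.

\emph{The conclusion fails.} Here $G_n'=Q_0=q$. Let $x=(3,0)$ and $\pi=\frac12\|\cdot-x\|^2$. Either assertion of Proposition \ref{prop:LAN} would give
\[
w_n:=J_{H_n}x\xrightarrow{P}J_qx=(9/10,\,0).
\]
Dropping the third entry of the maximum, we have
\begin{equation}\label{eq:lower}
H_n(a,b)\ge\tfrac12\|(a,b)\|^2+\sum_{i=1}^n\big(2|a|/\sqrt n-4Z_i\big)_+.
\end{equation}
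The sum is monotone in $|a|$. For fixed $a$ and large $n$, it has mean $a^2/2$ and variance $O(n^{-1/2})$. It would follow that
\[
(H_n+\pi)(w_n)\ge(0.9)^2+\tfrac12(2.1)^2-o_P(1)=3.015-o_P(1).
\]
Now let $\beta_n\in\ell^2$ equal $-n^{-1/2}$ at the indices $k(Z_i)$ with $i\le n$ and $Z_i\le n^{-1/2}$, and $0$ elsewhere. Then $\E\|\beta_n\|^2\le n^{-1/2}$. At $\theta=(1,\beta_n)/\sqrt n$ the third entry is negative for every observation. So \eqref{eq:lower} is an equality at $(1,\beta_n)$, and
\[
(H_n+\pi)(1,\beta_n)\xrightarrow{P}1+2=3.
\]
This contradicts the fact that $w_n$ minimizes $H_n+\pi$.

\end{document}
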